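\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}}

\title{Subgradient-Push with Optimal Dependence\\ on the Connectivity Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgradient-push minimizes a sum of convex functions over time-varying directed graphs at rate $O(1/\sqrt T)$, provided every $L$ consecutive graphs have a strongly connected union. For $n$ agents, the constant in the bound of Lin and Liu is of order $nL\,n^{2nL}$. This paper shows that a local choice of the weights, which uses one extra integer per message and no network-wide information, reduces the dependence on $L$ from exponential to $L^{n-1}$. The exponent $n-1$ is proved to be the smallest that any deterministic local choice of weights can achieve. A second choice dispenses with uniform connectivity: the rate $O(1/\sqrt T)$ holds under a polynomial moment condition on the lengths of the connectivity intervals, and convergence holds when these lengths grow as $t^\theta$ for any $\theta<1/(n-1)$. For the customary equal weights, the worst-case constant is shown to be $(n!)^L/(n^2L)$ up to absolute factors when $n\ge3$ and $L\ge2$, so a change of weights is necessary for the improvement.
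\end{abstract}

\section{Introduction}

Push-sum \cite{push} computes averages over directed graphs using only column stochastic matrices, which agents can form from their out-degrees. Nedi\'c and Olshevsky \cite{nedic} combined it with subgradient steps and proved that the resulting subgradient-push algorithm converges at rate $O(\ln T/\sqrt T)$. Lin and Liu \cite[Theorems 2--4]{linliu} identified the absolute probability sequence of push-sum and obtained the single-agent rate $O(1/\sqrt T)$ with stepsize $1/\sqrt T$.

Their theorem has two limitations. First, it requires a connectivity period, that is, an integer $L$ such that any $L$ consecutive graphs have a strongly connected union. Second, for $n$ agents and subgradients bounded by $G$, the network term in its error bound is
\begin{equation}\label{old}
\frac{32nG^2}{\eta(1-\mu)\sqrt T},\qquad \eta\ge n^{-nL},\quad \mu\le(1-n^{-nL})^{1/L},
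\end{equation}
where $\eta$ measures imbalance and $\mu$ is a mixing rate. The guaranteed constant is thus of order $nL\,n^{2nL}$.

Exponential dependence on the period also appears in analyses of stochastic gradient-push, from \cite{assran} to the recent bound of Nguyen and He \cite{nguyen}, which is minimized by equal weights. For averaging alone, Olshevsky, Paschalidis and Spiridonoff \cite{growing} allow the connectivity intervals to grow, but only logarithmically. Optimal nonsmooth methods for time-varying networks are known when the gossip matrices have zero row and column sums \cite{kovalev}, a balance condition that is unavailable here. Olshevsky \cite{olshevsky} showed that, with stepsize $1/\sqrt t$, some network dependence is unavoidable even on undirected graphs. These results leave a basic question open:

\begin{center}
\begin{minipage}{0.9\linewidth}\centering
\emph{How much must subgradient-push pay for intermittent connectivity when the agents choose their weights without network-wide information?}
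\end{minipage}
\end{center}

For every fixed $n\ge3$, we show that the best constant is of order $L^{n-1}$. Theorem~\ref{thm:bound} attains this order, and Theorem~\ref{thm:lower} shows that no deterministic local rule does better, even one that knows $n$ and $L$. Theorem~\ref{thm:main} recovers both conclusions of the main theorem of \cite{linliu} without a connectivity period. Theorem~\ref{thm:equal} determines the true constant for equal weights, which is less than the square root of the one guaranteed by \eqref{old} but is still exponential in $L$.

The main tool is an error bound in terms of the mass that push-sum moves across cuts. It involves neither a mixing rate nor a lower bound on the weights. Its proof combines the absolute probability sequence of \cite{linliu}, the weighted quadratic comparison function of Touri and Nedi\'c \cite{touri}, and an extension of the sorted-gap argument of \cite{quantized}. To keep mass moving, each agent transmits less as its last contact with a well-supplied agent recedes. Age counters have been used for distributed estimation in \cite{mitra}, and laziness for random walks on dynamic undirected graphs in \cite{avin}.

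\section{Push-Sum}

The agents form a set $\V=\{1,\ldots,n\}$ with $n\ge2$. At time $t\in\{0,1,\ldots\}$ they communicate over a directed graph $\mathbb G(t)$ with a self-arc at each vertex. The in- and out-neighbor sets of agent $i$ are $\N_i(t)$ and $\N_i^-(t)$, and $d_i(t)=|\N_i^-(t)|$. The weight matrix $W(t)=[w_{ij}(t)]$ is column stochastic, has a positive diagonal, and satisfies $w_{ij}(t)=0$ for $j\notin\N_i(t)$. All norms are Euclidean, and all time intervals consist of integers.

Push-sum with perturbations $p_j(t)\in\R^d$ is the iteration
\begin{equation}\label{push}
x_i(t+1)=\sum_j w_{ij}(t)\big[x_j(t)+p_j(t)\big],\qquad
y_i(t+1)=\sum_j w_{ij}(t)y_j(t),
\end{equation}
with $x_i(0)\in\R^d$ and $y_i(0)=1$. The \emph{masses} $y_i(t)$ are positive and sum to $n$. The estimate of agent $i$ is $z_i(t)=x_i(t)/y_i(t)$.

\begin{definition}
Let $0=t_0<t_1<\cdots$. The intervals $[t_q,t_{q+1})$ are \emph{epochs} if the union of the graphs in each is strongly connected. Their lengths are $L_q=t_{q+1}-t_q$, and we put $t_q=0$ for $q<0$. The graph sequence is \emph{$L$-connected} if the union of any $L$ consecutive graphs is strongly connected.
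\end{definition}

The second notion is the uniform strong connectivity assumed in \cite{linliu}. Epochs exist as soon as the arcs that occur infinitely often form a strongly connected graph.

\subsection{A Key Property}

Call $\phi_{ij}(t)=w_{ij}(t)y_j(t)$ the \emph{flow} from $j$ to $i$, and let $v_j(t)=z_j(t)+p_j(t)/y_j(t)$. Then
\begin{equation}\label{flow}
\sum_i\phi_{ij}(t)=y_j(t),\qquad \sum_j\phi_{ij}(t)=y_i(t+1),\qquad
\sum_j\phi_{ij}(t)\big[v_j(t)-z_i(t+1)\big]=0.
\end{equation}
The first two identities express that $y(t)/n$ is an absolute probability sequence \cite[Proposition~2]{linliu}. Define the disagreement and the dissipation by
\[
\Delta(t)=\max_{i,j}\|z_i(t)-z_j(t)\|,\qquad
E(t)=\sum_{i,j}\phi_{ij}(t)\|v_j(t)-z_i(t+1)\|^2 .
\]

\begin{definition}
A finite time interval $I$ has \emph{capacity} $\phi>0$ if $\phi_{ii}(t)\ge\phi$ for all $i\in\V$ and $t\in I$ and, for every nonempty proper $A\subset\V$, the total flow between $A$ and $A^c$ during $I$, both directions counted, is at least $\phi$.
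\end{definition}

\begin{proposition}\label{prop:key}
Let $I$ have capacity $\phi$ and let $\|p_j(t)\|\le\rho(t)$ for all $j$. With $\rho_I=\sum_{t\in I}\rho(t)$ and $E_I=\sum_{t\in I}E(t)$,
\[
\Delta(t)\le \frac{2n\rho_I}{\phi}+3(n-1)\sqrt{E_I/\phi},\qquad t\in I.
\]
\end{proposition}

The coefficient of the second term does not depend on the length of $I$. This is needed to obtain the optimal exponent.

{\bf Proof of Proposition~\ref{prop:key}:}
Let $s$ be the first time in $I$. On $I$ we have $\|v_j(t)-z_j(t)\|\le\rho(t)/\phi$, and each $z_i(t+1)$ is a convex combination of the $v_j(t)$. Hence $\Delta(t)\le\Delta(s)+2\rho_I/\phi$, and we may assume $\Delta(s)>0$.

Project all vectors onto a direction attaining $\Delta(s)$. This preserves \eqref{flow} and does not increase the dissipation, so we may treat the vectors as scalars. The largest gap between consecutive values $z_i(s)$ yields a set $A$ for which
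\[
\gamma(t)=\min_{i\in A}z_i(t)-\max_{i\in A^c}z_i(t)
\]
satisfies $\gamma(s)\ge\Delta(s)/(n-1)$. Define $\gamma'(t)$ in the same way from the $v_i(t)$, so that $\gamma'(t)\ge\gamma(t)-2\rho(t)/\phi$. Write $j\not\sim i$ if exactly one of $i,j$ lies in $A$, and let
\[
q_i(t)=\sum_{j\not\sim i}\phi_{ij}(t),\qquad
J_i(t)=\sum_{j\not\sim i}\phi_{ij}(t)\,|v_j(t)-z_i(t+1)|.
\]
If $i\in A$ and $z_i(t+1)<\min_{j\in A}v_j(t)$, all terms with $j\in A$ in the last identity of \eqref{flow} are nonnegative. Keeping only $j=i$ gives $\phi\,[\min_{j\in A}v_j(t)-z_i(t+1)]\le J_i(t)$. Together with the symmetric inequality for $A^c$, this shows
\[
\gamma(t+1)\ge\gamma'(t)-\frac1\phi\sum_iJ_i(t).
\]
Let $t^*\in I$ be the first time at which $\sum_{t=s}^{t^*}\sum_iq_i(t)\ge\phi$. By the Cauchy--Schwarz inequality, $\sum_{s\le t<t^*}\sum_iJ_i(t)\le\sqrt{\phi E_I}$. Therefore
\[
\gamma'(t)\ge\gamma_0:=\gamma(s)-2\rho_I/\phi-\sqrt{E_I/\phi},\qquad s\le t\le t^*.
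\]
Suppose $\gamma_0>0$. For such $t$, the point $z_i(t+1)$ is at distance at least $\gamma_0/2$ either from $v_i(t)$ or from every $v_j(t)$ with $j\not\sim i$. Thus
\[
E_I\ge\frac{\gamma_0^2}{4}\sum_{t=s}^{t^*}\sum_i\min\{\phi,q_i(t)\}\ge\frac{\phi\gamma_0^2}{4}.
\]
In either case $\gamma_0\le2\sqrt{E_I/\phi}$. So $\gamma(s)\le2\rho_I/\phi+3\sqrt{E_I/\phi}$, and the claim follows. \done

\section{Subgradient-Push}

The agents wish to minimize $f=\frac1n\sum_if_i$, where $f_i:\R^d\to\R$ is private to agent $i$. The following assumption is in force from now on.

\begin{assumption}\label{assum}
Each $f_i$ is convex and $G$-Lipschitz,\footnote{The theorems of \cite{linliu} bound the subgradients along the iterates. Their proofs also use this bound at other points, such as the network average, so it is stated here as a Lipschitz condition.} and $f$ has a minimizer $z^*$ with $\|x_i(0)-z^*\|\le R$ for all $i$.
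\end{assumption}

Subgradient-push is \eqref{push} with $p_j(t)=-\alpha(t)g_j(t)$, where $\alpha(t)>0$ and $g_j(t)$ is any subgradient of $f_j$ at $z_j(t)$. After $T$ steps, agent $k$ outputs
\[
\hat z_k(T)=\frac{\sum_{t<T}\alpha(t)z_k(t)}{\sum_{t<T}\alpha(t)}.
\]
By convexity, every upper bound below also holds for the average of these outputs.

The weights are chosen as follows. Agent $i$ is \emph{heavy} at time $t$ if $y_i(t)\ge1$, and \emph{light} otherwise. Some agent is heavy at every time. Each agent keeps an integer \emph{age}, which it appends to its messages:
\begin{equation}\label{age}
a_i(0)=0,\qquad
a_i(t+1)=\begin{cases}0,& y_i(t+1)\ge1,\\ 1+\min_{j\in\N_i(t)}a_j(t),& y_i(t+1)<1.\end{cases}
\end{equation}
If $d_j(t)=1$, then $w_{jj}(t)=1$. Otherwise agent $j$ sets $w_{jj}(t)=1-\epsilon_j(t)$ and gives weight $\epsilon_j(t)/(d_j(t)-1)$ to each other out-neighbor. Here $\epsilon_j(t)=1/2$ if $j$ is heavy and $\epsilon_j(t)=1/(1+b_j(t))$ if $j$ is light, where
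\[
b_j(t)=a_j(t)\log_2^2\big(2a_j(t)\big)\quad\text{(\emph{age weights})}
\qquad\text{or}\qquad
b_j(t)=\max_{s\le t}a_j(s)\quad\text{(\emph{record weights})}.
\]
In both cases $w_{jj}(t)\ge1/2$. Neither rule uses $n$, $L$, $T$, or agent labels. On an $L$-connected sequence the ages are at most $(n-1)L$, so both rules satisfy the weight assumption of \cite{linliu}.

Let $\psi(\ell)=\ell^{\,n}\log_2^{2n-4}(2\ell)$.

\begin{theorem}\label{thm:main}
Run subgradient-push with age weights on any graph sequence with epoch lengths $L_q$, and let $k\in\V$.
\begin{itemize}
\item[1)] If $\alpha(t)$ is non-increasing, $\sum_t\alpha(t)=\infty$, and $\sum_q\alpha^2(t_{q-n})\psi(L_q)<\infty$, then $f(\hat z_k(T))\to f(z^*)$. The last condition holds if the $L_q$ are bounded and $\sum_t\alpha^2(t)<\infty$. It also holds if $\alpha(t)=1/(t+1)$ and $L_q=O(t_q^{\theta})$ with $0\le\theta<1/(n-1)$.
\item[2)] If $\sum_{q:\,t_q<T}\psi(L_q)=O(T)$ and $\alpha(t)=1/\sqrt T$ for $t<T$, then
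\[
f(\hat z_k(T))-f(z^*)=O(1/\sqrt T).
\]
\end{itemize}
\end{theorem}

Bounded epoch lengths correspond to the setting of \cite[Theorem 2]{linliu}. The hypothesis of item 2) is much weaker. For instance, by the strong law it holds almost surely for independent, identically distributed lengths with a finite moment of some order greater than $n$.

Theorem~\ref{thm:main} rests on the first of the following finite-time bounds. The second removes the logarithms when a connectivity period exists.

\begin{theorem}\label{thm:bound}
Let $k\in\V$ and $T\ge1$.
\begin{itemize}
\item[1)] With age weights and non-increasing stepsizes, there is a constant $C_n$ depending only on $n$ such that
\[
f(\hat z_k(T))-f(z^*)\le\frac{R^2+C_nG^2\sum_{q:\,t_q<T}\alpha^2(t_{q-n})\psi(L_q)}{2\sum_{t<T}\alpha(t)}.
\]
\item[2)] With record weights, an $L$-connected sequence, and arbitrary stepsizes,
\[
f(\hat z_k(T))-f(z^*)\le\frac{R^2+36n^3(n^2L)^{n-1}G^2\big[e^n\sum_{t<T}\alpha^2(t)+2n^4L^3\max_{t<T}\alpha^2(t)\big]}{2\sum_{t<T}\alpha(t)}.
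\]
In particular, for a fixed stepsize $\alpha$ and $T\ge n^4L^3$,
\begin{equation}\label{poly}
f(\hat z_k(T))-f(z^*)\le\frac{R^2}{2\alpha T}+18(e^n+2)\,n^{2n+1}\,L^{n-1}\alpha G^2 .
\end{equation}
\end{itemize}
All sums over $q$ start at $q=0$.
\end{theorem}

\subsection{Analysis}

The analysis in \cite{linliu} tracks the weighted mean of the estimates and bounds the disagreement separately. We track their weighted mean square distance to $z^*$, whose decrease pays for the disagreement. This gives a bound valid for arbitrary weights, after which it remains to estimate capacities.

\begin{proposition}\label{prop:opt}
For arbitrary weights, let disjoint intervals $I$ with capacities $\phi_I$ cover $[0,T)$, and let $\alpha_I=\sum_{t\in I,\,t<T}\alpha(t)$. Then for every $k$,
\[
f(\hat z_k(T))-f(z^*)\le\frac{R^2+9n^3G^2\sum_I\alpha_I^2/\phi_I}{2\sum_{t<T}\alpha(t)}.
\]
\end{proposition}

{\bf Proof of Proposition~\ref{prop:opt}:}
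Discard the intervals that miss $[0,T)$. Keeping the matrices $W(t)$ fixed, set $\alpha(t)=0$ for $t\ge T$, which leaves the output unchanged. Let $V(t)=\sum_iy_i(t)\|z_i(t)-z^*\|^2$. By \eqref{flow},
\[
V(t+1)+E(t)=\sum_jy_j(t)\|v_j(t)-z^*\|^2
= V(t)-2\alpha(t)\sum_jg_j(t)^\top(z_j(t)-z^*)+\alpha^2(t)\sum_j\frac{\|g_j(t)\|^2}{y_j(t)}.
\]
Moreover, $g_j(t)^\top(z_j(t)-z^*)\ge f_j(z_k(t))-f_j(z^*)-G\Delta(t)$. Thus, for $t\in I$,
\[
2n\alpha(t)\big[f(z_k(t))-f(z^*)\big]\le V(t)-V(t+1)+2nG\alpha(t)\Delta(t)+\frac{nG^2\alpha^2(t)}{\phi_I}-E(t).
\]
By Proposition~\ref{prop:key} with $\rho_I=G\alpha_I$, the last three terms sum over $I$ to at most
\[
(4n^2+n)\frac{G^2\alpha_I^2}{\phi_I}+6n(n-1)G\alpha_I\sqrt{\frac{E_I}{\phi_I}}-E_I
\le\big(4n^2+n+9n^2(n-1)^2\big)\frac{G^2\alpha_I^2}{\phi_I}\le\frac{9n^4G^2\alpha_I^2}{\phi_I}.
\]
Sum over the intervals, use $V(0)\le nR^2$, and apply Jensen's inequality. \done

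A \emph{journey} from $(v,s)$ to $(i,t)$ is a sequence of agents $j_s=v,j_{s+1},\ldots,j_t=i$ with $j_r\in\N_{j_{r+1}}(r)$. A step is a \emph{wait} if $j_{r+1}=j_r$ and a \emph{hop} otherwise. The weight of the journey is $\prod_{r=s}^{t-1}w_{j_{r+1}j_r}(r)$. If $v$ is heavy at time $s$, this weight is a lower bound on $y_i(t)$ and on the flow along each step.

The set of agents reachable by journeys from a given agent grows in every epoch until it equals $\V$. By \eqref{age}, the age increases by at most one per step of a journey. Starting from a heavy agent therefore gives
\begin{equation}\label{flood}
a_i(t)\le t-t_q\qquad\text{whenever } t\ge t_{q+n-1}.
\end{equation}
Also $a_i(t)\le t$, and for $L$-connected sequences the same argument gives $a_i(t)\le(n-1)L$.

\begin{lemma}\label{lem:journey}
Let $i$ be light at time $t$, and let $s=t-a_i(t)$. There are an agent $v$ that is heavy at time $s$, an agent $v'\in\N_v^-(s)\setminus\{v\}$, and a journey from $(v,s)$ to $(i,t)$ with $a_{j_r}(r)=r-s$ for all $r$. The journey makes at most $|U|-2$ hops after its first step, where $U=\{v',j_s,\ldots,j_t\}$.
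\end{lemma}

{\bf Proof of Lemma~\ref{lem:journey}:}
Following the minimizers in \eqref{age} backward gives a journey from some $(v,s)$ with $v$ heavy. Along \emph{any} journey from $(v,s)$ to $(i,t)$, the age rises from $0$ to $t-s$ by at most one per step, so it equals $r-s$ at time $r$. Replacing excursions by waits, we may assume that the journey never returns to an agent it has left.

If the first step is a hop, take $v'=j_{s+1}$. There are then $|U|-1$ hops including the first. If the first step is a wait, then $a_v(s+1)=1$. So $v$ has lost mass and must have an out-neighbor $v'\ne v$ at time $s$. If the journey visits $v'$, reroute it to hop to $v'$ at once and wait there, which is the previous case. If it does not, it has $|U|-2$ hops. \done

Group the epochs into \emph{windows} $I=[t_q,t_{q+n})$, $q=0,n,2n,\ldots$, and let $\tilde I$ be the union of $I$ and the preceding window, if there is one.

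\begin{lemma}\label{lem:capacity}
Let $B\ge2$, and suppose $1+b_j(t)\le B$ whenever $t\in\tilde I$ and $j$ is light. Then $I$ has capacity $\frac{\kappa}{4n}(nB)^{2-n}$, where $\kappa=e^{-2}$ for age weights and $\kappa=1/B$ for record weights. If every record $b_j$ is constant on $\tilde I$, one may instead take $\kappa=e^{-n}$ for record weights.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:capacity}:}
Consider the journey of Lemma~\ref{lem:journey} for an agent that is light at some $t\in I$. By \eqref{flood}, it lies in $\tilde I$. Its first step has weight at least $1/(2n)$, and each later hop has weight at least $1/(nB)$.

The later waits occur at distinct positive ages, and each has weight at least $b/(1+b)\ge e^{-1/b}$, where $b$ is the waiting agent's current value. We claim that their product is at least $\kappa$. For age weights, dyadic grouping gives
\[
\sum_{a\ge1}\frac1{a\log_2^2(2a)}\le\sum_{m\ge1}\frac1{m^2}<2.
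\]
For record weights, $b\ge a$ and the ages are less than $B$. The waits occur at ages less than the final age $a^*$, so the product is at least $\prod_{a=1}^{a^*-1}\frac a{a+1}\ge1/B$. If the records are constant, at most $b_j$ of these waits occur at agent $j$, and together they have weight at least $1/e$. This proves the claim. The journey thus has weight at least
\begin{equation}\label{weight}
\frac{\kappa}{2n}(nB)^{2-|U|}.
\end{equation}
Since $|U|\le n$ and $w_{ii}(t)\ge1/2$, the condition on self-flows follows. It is immediate for heavy agents.

Now fix a nonempty proper set $A$. At some time $t$ in the last epoch of $I$, an arc leads from some $j\in A$ to $A^c$. If $j$ is heavy, this arc carries flow at least $1/(2n)$. Otherwise take the journey for $(j,t)$, which lies in $I$ by \eqref{flood}. If $U\not\subset A$, then a step of the journey or the arc from $v$ to $v'$ crosses the cut, and it carries flow at least \eqref{weight}. If $U\subset A$, then $|U|\le n-1$, and the arc leaving $j$ carries flow at least $y_j(t)/(nB)\ge\frac\kappa{2n}(nB)^{2-n}$. \done

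{\bf Proof of Theorem~\ref{thm:bound}:}
1) Replace all graphs after the epoch containing $T-1$ by complete graphs, each forming an epoch of length one. The output is unchanged. For a window $I$ meeting $[0,T)$, let $q$ index a longest epoch in $\tilde I$, chosen so that $t_q<T$. Then $\alpha_I\le nL_q\,\alpha(t_{q-n})$.

By \eqref{flood}, the ages at times in $I$ are at most $2nL_q$, and hence so are the ages along all journeys used in the proof of Lemma~\ref{lem:capacity}. That proof applies the bound $B$ only at times in $I$ and along these journeys. Its conclusion therefore holds with $B=1+2nL_q\log_2^2(4nL_q)$, and
\[
\frac{\alpha_I^2}{\phi_I}\le4e^2n^3(nB)^{n-2}L_q^2\,\alpha^2(t_{q-n})\le C_n'\,\alpha^2(t_{q-n})\psi(L_q)
\]
for some $C_n'$ depending only on $n$. Each epoch is selected by at most two windows, so Proposition~\ref{prop:opt} gives the claim.

2) Take $t_q=qL$ and $B=nL$. Each record is a non-decreasing integer in $[0,(n-1)L]$. Hence all records are constant on $\tilde I$ for all but at most $2n^2L$ windows. Use $\kappa=1/(nL)$ and $\alpha_I\le nL\max_{t<T}\alpha(t)$ for the exceptional windows. Use $\kappa=e^{-n}$ and the Cauchy--Schwarz inequality for the others. This gives
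\[
\sum_I\frac{\alpha_I^2}{\phi_I}\le4n(n^2L)^{n-2}\Big[e^n\,nL\sum_{t<T}\alpha^2(t)+2n^2L\,(nL)^3\max_{t<T}\alpha^2(t)\Big],
\]
and Proposition~\ref{prop:opt} completes the proof. \done

{\bf Proof of Theorem~\ref{thm:main}:}
Item 2) and the convergence claim in item 1) follow from item 1) of Theorem~\ref{thm:bound}. For bounded $L_q$, the series over $q$ is at most a constant multiple of $\sum_t\alpha^2(t)$. If $L_q=O(t_q^\theta)$, then $t_{q+1}/t_q\to1$ and $\psi(L_q)=O(L_qt_q^{\theta'})$ for any $\theta'\in((n-1)\theta,1)$. For $\alpha(t)=1/(t+1)$, the series then converges by comparison with $\sum_{t\ge1}t^{\theta'-2}$. \done

\section{Arbitrary Local Weights}

This section shows that the exponent in \eqref{poly} cannot be reduced by a better choice of weights.

\begin{definition}
A \emph{local rule} is a deterministic procedure, the same at every agent, by which agent $j$ selects $w_{jj}(t)\in(0,1]$ and any additional content of its broadcast. The remaining weight is split equally among its other out-neighbors, and $w_{jj}(t)=1$ if there are none. The procedure may use the agent's own history, all messages it has received, its current out-degree, and the parameters $n,L,T,\alpha,G,R$. It is not told the identities of its neighbors.
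\end{definition}

Age weights, record weights, and the equal weights $w_{ij}(t)=1/d_j(t)$ are local rules. For a given rule and a fixed stepsize $\alpha$, let $\Err(\alpha,T)$ be the supremum of $f(\hat z_k(T))-f(z^*)$ over all $L$-connected sequences on $n$ agents, all data satisfying Assumption~\ref{assum}, all choices of subgradients, and all $k$.

\begin{theorem}\label{thm:lower}
Let $n,L\ge3$, $\ell=\lceil L/2\rceil$, and
\[
\Lambda=\max_{3\le m\le n}\ell\,\big((n-m+1)\ell\big)^{m-2}\ \ge\ (L/2)^{n-1}.
\]
For every local rule, every $\alpha>0$, and every $T\ge\Lambda$,
\[
\Err(\alpha,T)\ge\frac{\Lambda\,\alpha G^2}{384\,n^2}.
\]
Moreover, $\Err(\alpha,T)\ge\min\{GR/2,\ R^2/(4\alpha T)\}$ for all $n$, $L$ and $T$.
\end{theorem}

Combining this with \eqref{poly}, for $T\ge\max\{\Lambda,n^4L^3\}$ the smallest worst-case error over all local rules and fixed stepsizes is
\[
\Theta\big(GR\sqrt{L^{n-1}/T}\big),
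\]
with constants depending only on $n$. The exponent $n$ in $\psi$ is likewise optimal. Taking $m=\lceil n/2\rceil+1$ shows that, as $n$ grows, the best coefficient of $\alpha G^2$ is $(nL)^{\Theta(n)}$.

\subsection{Analysis}

The construction is a chain of relays, each of which transmits at every step but reaches its successor only once per block. A relay cannot tell which step is the useful one, so little mass reaches the end of the chain. The following lemma converts this shortage into error.

\begin{lemma}\label{lem:starve}
Consider \eqref{push} with $d=1$. Suppose agent $m$ has $x_m(0)=0$ and $p_m(t)=p>0$, and that $x_j(t)+p_j(t)\ge0$ whenever $j\in\N_m(t)\setminus\{m\}$. During the steps $0,\ldots,T-2$, let $F$ be the total flow into $m$ from other agents, and let $N$ count the \emph{silent} steps, at which $\N_m(t)=\{m\}$. Then
\[
\sum_{t<T}z_m(t)\ge\frac{pN^2}{2(1+F)}.
\]
\end{lemma}

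{\bf Proof of Lemma~\ref{lem:starve}:}
Write $y=y_m$ and $w=w_{mm}$. Let $\chi(t)=p$ at silent steps and $\chi(t)=0$ otherwise. Define $\xi(0)=0$ and $\xi(t+1)=w(t)(\xi(t)+\chi(t))$, so that $0\le\xi(t)\le x_m(t)$. Put $\zeta=\xi/y$, $\nu=(\xi+\chi)/y$, and $o=(1-w)y$. With sums over $0\le t\le T-2$,
\[
y(T-1)+\sum o(t)=1+F,\qquad y(T-1)\zeta(T-1)+\sum o(t)\nu(t)=pN.
\]
Since $y(t+1)\ge w(t)y(t)$,
\[
y(t+1)\zeta^2(t+1)+o(t)\nu^2(t)\le y(t)\nu^2(t)=y(t)\zeta^2(t)+\chi(t)\big(\zeta(t)+\nu(t)\big).
\]
At silent steps $\nu(t)=\zeta(t+1)$. Summing the last display and applying the Cauchy--Schwarz inequality gives
\[
\frac{(pN)^2}{1+F}\le y(T-1)\zeta^2(T-1)+\sum o(t)\nu^2(t)\le2p\sum_{t<T}\zeta(t).
\]
The claim follows from $\zeta\le z_m$. \done

{\bf Proof of Theorem~\ref{thm:lower}:}
Let $m$ attain the maximum defining $\Lambda$, and let $r=n-m+1$. Take $d=1$, $x_i(0)=0$, and
\[
f_1(z)=G\max\{z,0\},\qquad f_2(z)=G\max\{-z,0\},\qquad f_m(z)=-Gz/2,
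\]
with all other functions zero and subgradient $0$ at the kinks. Then $z^*=0$ and $f(z)\ge G|z|/(2n)$.

Divide time into blocks of $\ell$ steps. At the first step of a block, agent $1$ sends to agent $2$, and agents $m,\ldots,n$ send to agent $1$. At every step, each relay $k\in\{2,\ldots,m-1\}$ sends to agents $m+1,\ldots,n$ and to one further agent. This agent is $k+1$ at one step $s_k$ of the block and is $1$ at the other steps. There are no other arcs except self-arcs. Each block has a strongly connected union and $2\ell-1\le L$, so the sequence is $L$-connected.

Relay $k$ has constant out-degree and hears only from $k-1$, and agent $1$ transmits only at the first step. Hence the behavior of $k$ throughout a block is determined by the history before the block and by $s_2,\ldots,s_{k-1}$. We may therefore choose $s_2,s_3,\ldots$ in turn so that $s_k$ is a step at which $k$ sends the least mass. The flow from $k$ to $k+1$ is then at most a fraction $1/(r\ell)$ of the mass that $k$ sends in the block.

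Let $F_k$ be the flow from $k$ to $k+1$ in the first $Q=\lceil T/\ell\rceil\le2T/\ell$ blocks. Relay $k$ sends at most its initial mass plus the mass it receives. So $F_1\le nQ$ and $F_k\le(1+F_{k-1})/(r\ell)$. Since $r\ell\ge2$,
\[
1+F_{m-1}\le2+nQ(r\ell)^{2-m}\le3nT/\Lambda.
\]
Next, we claim that $x_1,x_2\ge-\alpha G$ and $x_j\ge0$ for $j\ge3$ at all times. If this holds at time $t$, then $x_1-\alpha g_1\ge-\alpha G$ and $x_j-\alpha g_j\ge0$ for every $j\ge2$. For $j=2$ this uses that $g_2=-G$ whenever $x_2<0$. Agent $1$ sends only to itself and to agent $2$, so the claim holds at time $t+1$.

Lemma~\ref{lem:starve} now applies with $p=\alpha G/2$. Agent $m$ receives once per block and $T\ge\Lambda\ge4$, so $N\ge\lfloor(T-1)/2\rfloor\ge T/4$. Thus $\hat z_m(T)\ge\Lambda\alpha G/(192n)$, which proves the first bound.

For the second, take complete graphs, $x_i(0)=0$, and $f_i(z)=\lambda|z-R|$ with $\lambda=\min\{G,R/(2\alpha T)\}$. By symmetry, $y_i(t)=1$ and $z_i(t)=\alpha\lambda t\le R/2$ for $t<T$. The error is at least $\lambda R/2$. \done

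\section{Equal Weights}

It remains to see whether a sharper analysis could give the same gain for the equal weights $w_{ij}(t)=1/d_j(t)$ of \cite{nedic}. The next theorem rules this out by determining their constant.

\begin{theorem}\label{thm:equal}
Let $n\ge3$, $L\ge2$, and $\Gamma=(n!)^L/(n^2L)$. There is an absolute constant $C$ such that, for equal weights and all $\alpha>0$ and $T\ge1$,
\[
\Err(\alpha,T)\le\frac{R^2}{2\alpha T}+C\,\Gamma\Big(\alpha G^2+\frac{GR}{T}\Big).
\]
If $T\ge2n^2L^2$, then $\Err(\alpha,T)\ge\Gamma\alpha G^2/32$.
\end{theorem}

With the last claim of Theorem~\ref{thm:lower}, this shows that the best fixed stepsize has worst-case error $\Theta(GR\sqrt{\Gamma/T})$ for $T\ge\max\{\Gamma,2n^2L^2\}$, with absolute constants.

\subsection{Analysis}

The upper bound sums the spread of a consensus process over all times, as in Chazelle's total $s$-energy \cite{chazelle}. Comparing this sum with the limit of the process avoids the product of constants in \eqref{old}. The lower bound uses a time-varying version of the graphs for which Aksoy, Chung and Peng \cite{aksoy} found a factorial stationary imbalance, and it selects subgradients at a kink as in \cite{olshevsky}. In this subsection, $O(\cdot)$ hides only absolute constants.

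Let $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(t,t)$ the identity, and let
\[
h_{ij}(t,s)=\frac{[\Phi(t,s)]_{ij}}{y_i(t)}-\frac1n,\qquad H_i(t,s)=\sum_j|h_{ij}(t,s)|.
\]
Extend the sequence to negative times by complete graphs and unit masses. It remains $L$-connected. Fix $i$ and $t\ge0$, and let $u(k)$ be row $i$ of $\Phi(t,t-k)$. Then $u(0)$ is the $i$th unit vector, and $u_j(k+1)$ is the mean of $u(k)$ over $\N_j^-(t-k-1)$.

Sort the entries as $M(k)=u_{[1]}(k)\ge\cdots\ge u_{[n]}(k)=m(k)$. The maximum $M$ is non-increasing and the minimum $m$ is non-decreasing. The number $c=y_i(t)/n$ equals $\sum_ju_j(k)y_j(t-k)/n$, so $0\le m(k)\le c\le M(k)$ for all $k$. Also,
\[
H_i(t,t-k)=\frac1{nc}\sum_j|u_j(k)-c|.
\]

\begin{lemma}\label{lem:spread}
For $1\le p\le n$, $k\ge0$, and $k'=k+(p-1)L$,
\[
u_{[n-p+1]}(k)-m(k)\le(p!)^L\big[m(k')-m(k)\big],\qquad
M(k)-u_{[p]}(k)\le(p!)^L\big[M(k)-M(k')\big].
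\]
\end{lemma}

{\bf Proof of Lemma~\ref{lem:spread}:}
The case $p=1$ is trivial. Subtract $m(k)$ from all entries, and suppose that the entries on a set $S$ of size $n-p+1$ are at least $\theta$. An agent with an out-neighbor in $S$ has at most $p-1$ out-neighbors outside $S$, so its next value is at least $\theta/p$. This applies to the members of $S$ at every step, and to some other agent at one of the next $L$ steps. Thus, after at most $L$ steps, $n-p+2$ entries are at least $\theta p^{-L}$. Repeating with $p-1,\ldots,2$ proves the first inequality. The second follows by applying the argument to $-u$. \done

\begin{lemma}\label{lem:H}
For every $i$ and $T$, $\ \frac1T\sum_{t<T}\sum_{0\le s<t}H_i(t,s)=O(\Gamma)$ and $\sum_{t<T}H_i(t,0)=O(\Gamma)$.
\end{lemma}

{\bf Proof of Lemma~\ref{lem:H}:}
We treat the entries below and above $c$ separately.

\emph{Entries below $c$.} Lemma~\ref{lem:spread} with $p=n$ and $k=0$ gives $c\ge(n!)^{-L}$. For $p=\lfloor n/2\rfloor+1$ we have $u_{[n-p+1]}\ge u_{[p]}$. Adding the two inequalities of the lemma shows that $M-m$ shrinks by the factor $1-(p!)^{-L}$ every $nL$ steps. Hence
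\[
\frac1{nc}\sum_j(c-u_j(k))_+\le\omega(k):=\min\Big\{1,\ (n!)^L\big(1-(p!)^{-L}\big)^{\lfloor k/(nL)\rfloor}\Big\}.
\]
Bound $\omega$ by $1$ on the first $\lceil(p!)^LL\ln n!\rceil$ blocks of length $nL$, and sum the remaining geometric series. Since $n!/p!\ge3^{n-p}\ge3^{n/4}$,
\[
\sum_{k\ge0}\omega(k)\le nL\,(p!)^L(2+L\ln n!)\le2(nL)^5\,3^{-nL/4}\,\Gamma=O(\Gamma).
\]
Because $\sum_jh_{ij}(t,0)=0$, we have $H_i(t,0)\le2\omega(t)$. This proves the second claim.

\emph{Entries above $c$.} Let $P=((n-1)!)^L$. We use
\begin{equation}\label{split}
\sum_j(u_j-c)_+\le(M-u_{[2]})+2\sum_{r\ge2}(u_{[r]}-m).
\end{equation}
The first inequality of Lemma~\ref{lem:spread} telescopes over $k$, and $m\le c$. Using $\sum_{p<n}p\cdot p!<n!$,
\[
\sum_{k\ge0}\sum_{r\ge2}\big(u_{[r]}(k)-m(k)\big)\le cL\sum_{p<n}(p-1)(p!)^L\le ncLP.
\]
Let $\tau=\tau(t)\le L-1$ be the number of consecutive steps immediately before $t$ at which $i$ has no other in-neighbor. For $k\le\tau$, only entry $i$ of $u(k)$ is nonzero, and $M(k)\le n^{\tau-k}M(\tau)$. Also $u_{[2]}(\tau+1)\ge M(\tau)/n$, so Lemma~\ref{lem:spread} with $p=n-1$ gives $M(\tau)\le ncP$. Telescoping its second inequality with $p=2$ over $k\ge\tau$, we obtain
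\[
\sum_{k\ge1}\big(M(k)-u_{[2]}(k)\big)\le\Big(\tfrac32n^{\tau-1}+L2^L\Big)M(\tau).
\]
Substituting into \eqref{split},
\begin{equation}\label{above}
\frac1{nc}\sum_{k\ge1}\sum_j(u_j(k)-c)_+\le\tfrac32Pn^{\tau(t)-1}+PL(2^L+2).
\end{equation}
Since $P=\Gamma Ln^{2-L}$, the last term is at most $L^2(2^L+2)3^{2-L}\Gamma=O(\Gamma)$. The sequence $\tau(0),\ldots,\tau(T-1)$ consists of runs $0,1,\ldots,r$ with $r<L$. On such a run, the mean of $n^\tau$ is at most $\frac32n^r/(r+1)\le\frac32n^{L-1}/L$. So the first term on the right of \eqref{above} has time average $O(\Gamma)$, and the first claim follows. \done

{\bf Proof of Theorem~\ref{thm:equal}:}
\emph{Upper bound.} Let $\bar x(t)=\frac1n\sum_ix_i(t)$ and $e_i(t)=\|z_i(t)-\bar x(t)\|$. Unrolling \eqref{push} gives
\begin{equation}\label{unroll}
z_i(t)-\bar x(t)=\sum_jh_{ij}(t,0)\big(x_j(0)-z^*\big)-\alpha\sum_{0\le s<t}\sum_jh_{ij}(t,s)g_j(s).
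\end{equation}
By Lemma~\ref{lem:H}, $\frac1T\sum_{t<T}e_i(t)=O(\Gamma(\alpha G+R/T))$ for every $i$. As in \cite{linliu}, $\bar x(t+1)=\bar x(t)-\frac\alpha n\sum_jg_j(t)$ and $g_j^\top(\bar x-z^*)\ge f_j(\bar x)-f_j(z^*)-2Ge_j$. Therefore
\[
f(z_k(t))-f(z^*)\le\frac{\|\bar x(t)-z^*\|^2-\|\bar x(t+1)-z^*\|^2}{2\alpha}+\frac{\alpha G^2}2+\frac{2G}n\sum_je_j(t)+Ge_k(t).
\]
Average over $t<T$, and use convexity and $\Gamma\ge1$.

\emph{Lower bound.} Let $\N_j^-(t)=\{1,\ldots,\min\{j+1,n\}\}$ when $L$ divides $t$, and $\N_j^-(t)=\{1,\ldots,j\}$ otherwise. This sequence is $L$-connected. Put $Y_k(t)=\sum_j\binom{j-1}{k-1}y_j(t)$, so that $Y_1=n$ and $Y_n=y_n$.

The mean of $\binom{l-1}{k-1}$ over $1\le l\le d_j$ is $\frac1k\binom{d_j-1}{k-1}$. Hence, for $k\ge2$, a step divides $Y_k$ by $k$ when $L\nmid t$, and $Y_k(t+1)\le(Y_k(t)+Y_{k-1}(t))/k$ when $L\mid t$. The quantities $r_k(q)=\frac1nY_k(qL)\prod_{l=2}^k(l^L-1)$ thus satisfy
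\[
r_1(q)=1,\qquad r_k(0)\le2^n(n!)^L,\qquad r_k(q+1)\le k^{-L}r_k(q)+(1-k^{-L})r_{k-1}(q).
\]
Since $k^{-L}\le1/4$, induction gives $r_k(q)\le1+2^n(n!)^L3^k2^{-q}$. Now $6^n(n!)^L\le(\sqrt6\,n)^{nL}\le2^{n^2L}$ and $\prod_{l=2}^n(1-l^{-L})\ge1/2$. It follows that
\begin{equation}\label{small}
y_n(qL)\le4n\,(n!)^{-L},\qquad q\ge n^2L.
\end{equation}
Take $d=1$, $x_i(0)=0$, $f_j(z)=G|z|$ for $j<n$, and $f_n(z)=-Gz/2$. Then $z^*=0$ and $f(z)\ge G|z|/2$. Select $g_j(t)=0$ for $j\le n-2$ and
\[
g_{n-1}(t)=\frac{d_{n-1}(t)}{n\alpha}\Big(x_n(t)+\frac{\alpha G}2\Big).
\]
The shares sent by agents $n-1$ and $n$ cancel wherever both arrive. Inductively, $x_j(t)=0$ for $j<n$, while $x_n(t+1)$ equals $0$ if $L\mid t$ and $(x_n(t)+\alpha G/2)/n$ otherwise. Thus $0\le x_n(t)\le\alpha G/2$, and $g_{n-1}(t)\in[0,G]$ is a valid subgradient.

As $L\ge2$, we have $x_n(qL)\ge\alpha G/(2n)$ for $q\ge1$. If $T\ge2n^2L^2$, then \eqref{small} applies at no fewer than $T/(2L)$ times before $T$. Hence $\hat z_n(T)\ge\Gamma\alpha G/16$, and the bound follows. \done

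\begin{remark}
The heterogeneous algorithm of \cite[Section 5]{linliu} lets each agent subtract its subgradient either before or after pushing. For it, Theorem~\ref{thm:equal} holds with $n\Gamma$ in place of $\Gamma$. A subgradient subtracted after pushing enters \eqref{unroll} through $h_{ij}(t,s+1)$, and the one new term, $H_i(t,t)\le1+1/(nc)\le1+Pn^{\tau(t)}$, has time average $O(n\Gamma)$. Conversely, let all agents in the example subtract after pushing, with $g_j(t)=x_n(t)/(n\alpha)$ for $j<n$. Then these $x_j(t)$ remain zero and $\alpha G/2\le x_n(t)\le\alpha G$ for $t\ge1$, which multiplies the lower bound by $n$.
\end{remark}

\section{Concluding Remarks}

The exponential dependence of subgradient-push on the connectivity period comes from splitting mass equally. Weights driven by a single age counter reduce it to $L^{n-1}$, the best order among deterministic local rules, and extend the rate $O(1/\sqrt T)$ to graph sequences with unbounded connectivity intervals.

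Several questions remain. The upper and lower bounds for local rules match in $L$ but differ by a factor $n^{O(n)}$, and the exact constant for equal weights with $L=1$ is not determined here. It is also open whether the logarithms in $\psi$ are necessary. Finally, the lower bounds concern subgradient-push with a fixed stepsize. They do not cover schemes that give up mass conservation, such as the randomized averaging algorithm of \cite{random}.

\end{document}
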